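\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Treatment Effects Inference with or without Sparsity:\\ The Exact Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals that assume sparse controls are short but fragile, and intervals that allow dense controls are long. We determine how much of this gap is unavoidable in the linear model with high-dimensional instruments and controls. Let $\tau$ be the number of controls per observation, and let $\kappa$ be the ratio of the upper and lower bounds on the eigenvalues of their unknown covariance matrix. In the Gaussian model, the best confidence limit that is valid without sparsity behaves at sparse models, in the worst case over the covariance, like the oracle limit with its variance multiplied by
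\[
1+\frac{\tau-\vartheta^2}{2(1-\vartheta)^2},\qquad \vartheta=\min\{\tau,\,1-1/\kappa\}.
\]
This holds from proportionally many controls up to $o(n^2)$ controls. Root-$n$ length under sparsity is therefore compatible with validity under dense confounding for every finite $\tau$. When least squares is feasible and no eigenvalue bound is assumed, exactly half of its variance inflation can be removed. The bound is attained by a two-step jackknife ridge procedure with an explicit penalty. The procedure remains valid with heteroskedastic non-normal errors, coefficients of any size, and any number of arbitrarily weak instruments.
\end{abstract}

\section{Introduction}

An instrumental variables (IV) analysis is often credible only after conditioning on many controls. The standard high-dimensional methods assume that few of them matter (see, e.g., Belloni et al.\ (2012), Chernozhukov et al.\ (2015), and Chernozhukov et al.\ (2018)). Under this sparsity assumption, double machine learning (DML) is as precise as an oracle who knows all nuisance coefficients. When the assumption fails, its intervals can miss the treatment effect, and Koles\'ar et al.\ (2023) give evidence that it does fail in applications.

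The alternatives are costly. Partialling out all $p<n$ controls by least squares multiplies the variance by $1/(1-p/n)$; see Cattaneo et al.\ (2018) for inference in that setting. For $p>n$, Chen et al.\ (2025) propose a two-step ridge estimator that is meant to work both with and without sparsity. Their simulations, with $500$ observations and $700$ controls, display the trade-off. In their non-sparse designs, nominal $95\%$ DML intervals cover only $85$--$88\%$ of the time. In their sparse designs, the ridge intervals are more than four times as long as the DML intervals.

Part of this difficulty is now known to be intrinsic. Lu (2026) shows that, when $p/n$ tends to a limit above one and the covariance of the regressors is unknown, the minimax rate for one coefficient of a dense regression is polynomially slower than $n^{-1/2}$. Regression is a special case of the IV model, so no method is uniformly root-$n$ consistent there. This leaves open the question raised by the simulations. If a confidence interval has to be valid without sparsity, how short can it be when sparsity happens to hold?

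In this paper we answer that question, including the constant. Suppose that the eigenvalues of the covariance of the controls lie in $[\ell,L]$, and put $\kappa=L/\ell>1$ and $\tau=p/n$. Define
\begin{equation}\label{eq:V}
V(\tau,\kappa)=
\begin{cases}
\dfrac12\left(1+\dfrac1{1-\tau}\right), & \tau\le 1-1/\kappa,\\[3mm]
1+\dfrac{\tau\kappa^2-(\kappa-1)^2}{2}, & \tau>1-1/\kappa .
\end{cases}
\end{equation}
We prove that validity without sparsity multiplies the oracle variance at sparse Gaussian models by exactly $V(\tau,\kappa)$, in the worst case over the covariance. The lower bound applies to every procedure. The upper bound is attained by one whose validity needs neither normal errors nor homoskedasticity.

The formula has three consequences. First, its upper branch is the average of the oracle and least squares variances. Half of the cost of least squares is thus avoidable at sparse models, with no loss of validity, and the other half is not. Second, nothing singular happens at $p=n$. With a lower bound on the eigenvalues, the price is finite for every finite $\tau$. Third, the price diverges with $\tau$. For $n\ll p\ll n^2$ the optimal length is of order $\sqrt p/n$, however sparse the truth is.

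The closest earlier results on adaptation are negative. Cai and Guo (2017) show that intervals for one coefficient cannot adapt between sparsity levels, in a range that requires $p\gg n$. Armstrong et al.\ (2020) show that intervals essentially cannot adapt to the size of the control coefficients. Like Li and M\"uller (2021), they ask the researcher to supply a bound on that size. Their analysis conditions on the regressor of interest. We treat the instrument as random, so that the bias is a product of two errors and the data bound both of them.

Several ingredients come from earlier work. Estimating the error of a preliminary fit by a quadratic statistic underlies the adaptive confidence sets of Robins and van der Vaart (2006) and Nickl and van de Geer (2013), from which the order $\sqrt p/n$ can be anticipated. Liu, Mukherjee and Robins (2020) use such statistics to detect bias in DML. Zhang and Janson (2020) obtain one-sided inference from the fact that any fitted model overstates the residual variance. Our weighting matrix is built from the ridge jackknife of Hansen and Kozbur (2014); related leave-out forms appear in Kline et al.\ (2020) and Dov\`i et al.\ (2022). Lower bounds that hide a signal in an unknown covariance appear in Verzelen and Gassiat (2018) and Lu (2026). To our knowledge, the constant \eqref{eq:V}, the procedure that attains it, and the conjugate least favorable prior are new.

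Section \ref{sec:model} gives the model and Section \ref{sec:proc} the procedure. Section \ref{sec:theory} states the main results. Section \ref{sec:inf} treats two-sided intervals and dense models, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Model}\label{sec:model}

We observe i.i.d.\ copies of $(y_i,d_i,Z_i,X_i)$ satisfying
\begin{equation}\label{eq:model}
y_i=\alpha d_i+X_i^\top\gamma+\epsilon_i,\qquad
d_i=Z_i^\top\pi+X_i^\top\delta+v_i,\qquad
Z_i=B^\top X_i+W_i,
\end{equation}
with $\E[\epsilon_i\mid Z_i,X_i]=\E[v_i\mid Z_i,X_i]=0$ and $\E[W_i\mid X_i]=0$. The scalar $\alpha$ is the effect of the endogenous treatment $d_i$. There are $p$ controls $X_i$ and $p_z$ excluded instruments $Z_i$. The matrices $\Sigma=\E[X_iX_i^\top]$ and $\Sigma_W=\E[W_iW_i^\top]$ are unknown.

All parameters and distributions may change with the sample size. A statement that holds along every sequence of models in a class therefore holds uniformly over the class. With homoskedastic errors, an oracle who knows the nuisance coefficients estimates $\alpha$ from $n$ observations with asymptotic variance
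\[
\sigma_n^2=\frac{\Var(\epsilon_i)}{n\,\pi^\top\Sigma_W\pi}.
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. Throughout, $\nu\in(0,1/2)$ is a fixed error probability and $q=\Phi^{-1}(1-\nu)$.

\section{The procedure}\label{sec:proc}

Split the sample into a first part of size $n_0$ and a second part of size $n$. In the first step, apply any method to the first part to obtain a unit vector $\wh\pi\in\mathbb R^{p_z}$ and vectors $\wh\varphi_z,\wh\varphi_d,\wh\varphi_y\in\mathbb R^p$. On the second part, form
\[
\wt z_i=Z_i^\top\wh\pi-X_i^\top\wh\varphi_z,\qquad
\wt d_i=d_i-X_i^\top\wh\varphi_d,\qquad
\wt y_i=y_i-X_i^\top\wh\varphi_y .
\]
From now on, $X$ is the $n\times p$ matrix of controls in the second part. Let $\wt u=\wt y-\alpha\wt d$. By \eqref{eq:model},
\begin{equation}\label{eq:split}
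\wt z=f_z+W\wh\pi,\qquad \wt u=f_u+\epsilon,\qquad \wt d=f_d+W\pi+v .
\end{equation}
Each of $f_z,f_u,f_d$ has the form $X\beta$, with $\beta$ nonrandom given the first step. These vectors are the confounding that the first step failed to remove.

The usual DML test is based on $\wt z^\top\wt u$, whose bias is $f_z^\top f_u$. When $p>n$, this bias cannot in general be estimated accurately enough. A one-sided test, however, needs only a one-sided bound, and
\[
f_z^\top f_u=\tfrac14\|f_z+f_u\|^2-\tfrac14\|f_z-f_u\|^2\le\tfrac14\|f_z+f_u\|^2 .
\]
Only one of the two squares has to be estimated, which explains the factor one half in \eqref{eq:V}. That square may also be overestimated by a constant factor, because it is negligible when the first step succeeds. Ridge regression can deliver such an overestimate even when $p>n$.

For a penalty $\eta\ge0$, define the ridge projection and its leave-one-out version by
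\[
A=X(X^\top X+n\eta I)^{-1}X^\top,\qquad
H_{ij}=\frac{A_{ij}}{1-A_{ii}}\ \ (i\ne j),\qquad H_{ii}=0 .
\]
For $\eta=0$, $A$ is the projection on the columns of $X$. Let $\wh m=1-\tr(A)/n$, the normalization used by Liu, Zheng and Feng (2020). Put $b_n=(1+p/n)^{1/2}$ and $c_n=(b_n/\sqrt n)^{1/2}$, and set
\begin{equation}\label{eq:G}
G=(1+c_n)\left(1+\frac{\eta}{\ell\,\wh m}\right)\frac{H+H^\top}{2}.
\end{equation}
The middle factor undoes the largest shrinkage that is possible when $\Sigma\succeq\ell I$. The first factor is a vanishing safety margin. We also allow the limit $\eta=\infty$, in which $G_{ii}=0$ and $G_{ij}=(1+c_n)X_i^\top X_j/(n\ell)$ for $i\ne j$.

In the second step, take a candidate value $a$ of the treatment effect. Rescale $\wt z$ and $\wt y-a\wt d$ to have norm $\sqrt n$, call the results $\bar z$ and $\bar u$, and let $x_\pm=(\bar z\pm\bar u)/\sqrt2$. Compute
\begin{align*}
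T_\pm(a)&=\frac1{\sqrt n}\left(\pm\bar z^\top\bar u-\frac12x_\pm^\top Gx_\pm\right),\\
\wh\omega_\pm^2(a)&=\frac1n\sum_i\bar z_i^2\bar u_i^2+\frac1{2n}\sum_{i,j}G_{ij}^2x_{\pm,i}^2x_{\pm,j}^2 .
\end{align*}
The confidence sets and the lower and upper confidence limits are
\[
\mC_\pm=\{a:T_\pm(a)\le q\,\wh\omega_\pm(a)\},\qquad
\wh\alpha_L=\inf\mC_+,\qquad \wh\alpha_U=\sup\mC_- .
\]

Validity does not require a particular penalty. When $p/n\to\tau\in(0,\infty]$, the optimal one is
\begin{equation}\label{eq:eta}
\eta^*=\ell\left(\frac\tau\vartheta-1\right),\qquad \vartheta=\min\{\tau,1-1/\kappa\}.
\end{equation}
It is zero on the upper branch of \eqref{eq:V}. There $G$ involves neither $\ell$ nor $L$.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

The constant $C$ below does not depend on $n$ and need not be known.

\begin{assumption}\label{as:err}
For every unit vector $w$, almost surely,
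\[
\E[\epsilon_i^8+v_i^8+(w^\top W_i)^8\mid X_i]\le C,\qquad
\E[(w^\top W_i)^2\mid X_i]\ge1/C,
\]
and $\Var((\epsilon_i,v_i)\mid Z_i,X_i)\succeq I/C$.
\end{assumption}

Assumption \ref{as:err} allows heteroskedasticity of unknown form. It places no restriction on $p_z$, $\alpha$, $\gamma$, $\delta$, $\pi$ or $B$.

\begin{assumption}\label{as:des}
One of the following holds.
\begin{itemize}
\item[(a)] $\eta=0$, $p<n$, and $\max_iA_{ii}\le1-1/C$ with probability tending to one.
\item[(b)] $\eta\in(0,\infty)$ is fixed, $p\le Cn$, $\ell I\preceq\Sigma\preceq CI$, and $\Var(X_i^\top MX_i)\le C\|M\|_F^2$ for every symmetric matrix $M$.
\item[(c)] $\eta=\infty$, $n\le p=o(n^2)$, and $X_i\sim N(0,\Sigma)$ with $\ell I\preceq\Sigma\preceq CI$.
\end{itemize}
\end{assumption}

Part (a) is a leverage condition and accommodates dummy variables. The variance bound in part (b) holds, for example, when $\Sigma^{-1/2}X_i$ has independent centered entries with bounded fourth moments. In every case $c_n\to0$.

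\subsection{Asymptotic results}

The first result shows that coverage does not depend on the quality of the first step.

\begin{theorem}\label{thm:valid}
Under Assumptions \ref{as:err} and \ref{as:des}, for any first step and either sign,
\[
\liminf_{n\to\infty}P(\alpha\in\mC_\pm)\ge1-\nu .
\]
Hence $\wh\alpha_L$ and $\wh\alpha_U$ are confidence limits of asymptotic level at least $1-\nu$.
\end{theorem}

The quality of the first step determines the length. Define
\begin{align*}
\Delta_n&=\|f_z\|^2+\|f_u\|^2+\|f_d\|^2, & \rho_n&=\wh\pi^\top\Sigma_W\pi,\\
s_n^2&=\frac{\Var(\epsilon_i)\,\wh\pi^\top\Sigma_W\wh\pi}{n\rho_n^2}, & \wh V_n&=1+\frac{\|G\|_F^2}{2n}.
\end{align*}
Under homoskedasticity, $s_n$ is the standard error of DML with the instrument $\wt z$.

\begin{theorem}\label{thm:length}
Let Assumptions \ref{as:err} and \ref{as:des} hold with $\|\pi\|\le C$. Put $\xi_n=b_n(1+\Delta_n/\sqrt n)$, and suppose that $\sqrt n\rho_n/\xi_n\to\infty$ in probability.
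\begin{itemize}
\item[(i)] Both $\wh\alpha_L-\alpha$ and $\wh\alpha_U-\alpha$ are $O_p(\xi_n/(\sqrt n\rho_n))$.
\item[(ii)] If also $\Delta_n=o_p(\sqrt n)$, and $\Var(\epsilon_i\mid Z_i,X_i)$ and $\Var(W_i\mid X_i)$ are constant, then
\[
\frac{\alpha-\wh\alpha_L}{s_n\wh V_n^{1/2}}\overset{d}{\to}N(q,1),\qquad
\frac{\wh\alpha_U-\alpha}{s_n\wh V_n^{1/2}}\overset{d}{\to}N(q,1).
\]
\end{itemize}
\end{theorem}

The condition $\Delta_n=o_p(\sqrt n)$ is the familiar requirement that the nuisance functions be estimated faster than $n^{-1/4}$. DML uses it for coverage, whereas here it affects only length. Under this condition, each limit behaves like the DML limit with its variance multiplied by the observable factor $\wh V_n$.

We now turn to optimality. Let $\mG_n(C)$ be the class of models \eqref{eq:model} with the following properties:
\begin{itemize}
\item all variables are centered and jointly normal, and $\ell I\preceq\Sigma\preceq LI$;
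\item $|\alpha|$, $\|\gamma\|$, $\|\delta\|$ and $\|B\|$ are at most $C$;
\item $\|\pi\|$ and the eigenvalues of $\Sigma_W$ and $\Var(\epsilon_i,v_i)$ lie in $[1/C,C]$.
\end{itemize}
A lower confidence limit $\wt\alpha_L$ is \emph{honest} if $\liminf_n\inf_{P\in\mG_n(C)}P(\wt\alpha_L\le\alpha)\ge1-\nu$ for every $C$.

Fix a sequence $s$ with $s\log(p+p_z)=o(\sqrt n)$. The sparse class $\mS_n(C)$ consists of the models in $\mG_n(C)$ for which $\gamma$, $\delta$, $\pi$ and $B\pi$ each have at most $s$ nonzero entries. For this class we use the following \emph{Lasso first step}, with $n_0=o(n)$ chosen so that $s\log(p+p_z)/n_0=o(n^{-1/2})$. Obtain $\wh\varphi_y$ and $\wh\varphi_d$ from Lasso regressions of $y$ and $d$ on $X$. Let $\wt z$ be the Lasso prediction of $d$ from $(Z,X)$ minus its Lasso prediction from $X$, scaled so that $\|\wh\pi\|=1$. If no instrument is selected, use the first one.

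Following Armstrong and Koles\'ar (2018), we compare lower limits by the distribution of the excess length $\alpha-\wt\alpha_L$. Upper limits are symmetric.

\begin{theorem}\label{thm:price}
Let $p/n\to\tau\in(0,\infty]$ and $p=o(n^2)$. Write $V_n=V(p/n,\kappa)$, and let $h>0$.
\begin{itemize}
\item[(i)] Fix any sequence of models in $\mG_n(C)$, sparse or not, and let $P_\Sigma$ be the model obtained by changing its control covariance to $\Sigma$. Every honest lower limit based on $n(1+o(1))$ observations satisfies
\[
\liminf_{n\to\infty}\ \sup_{\ell I\preceq\Sigma\preceq LI}P_\Sigma\left(\alpha-\wt\alpha_L\ge h\sigma_n\sqrt{V_n}\right)\ge\Phi(q-h).
\]
\item[(ii)] With the Lasso first step and the penalty \eqref{eq:eta}, the limit $\wh\alpha_L$ is honest and
\[
\limsup_{n\to\infty}\ \sup_{P\in\mS_n(C)}P\left(\alpha-\wh\alpha_L\ge h\sigma_n\sqrt{V_n}\right)\le\Phi(q-h).
\]
\end{itemize}
\end{theorem}

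The two bounds agree for every $h$. The oracle limit satisfies the same relation with $V_n$ replaced by one, so $V_n$ is the exact price of validity without sparsity. Part (i) applies even to a researcher who has guessed every nuisance coefficient correctly. It also asks for coverage only in Gaussian models. The wider validity in Theorem \ref{thm:valid} therefore costs nothing further.

\begin{remark}
Both restrictions on the design are needed. If $\tau\ge1$, then $V(\tau,\kappa)\to\infty$ as $\ell\to0$, so there is no finite worst-case price without a lower eigenvalue bound. If $p$ is of order $n^2$ or larger, part (i) applies with any number $p'=o(n^2)$ of controls, since the others can be taken to be independent noise. No honest limit is then uniformly consistent at sparse models.
\end{remark}

\begin{remark}
Root-$n$ length does not require a sparse first stage. Consider a model in $\mG_n(C)$ with $p+p_z=O(n)$ and dense $\pi$, in which $\gamma$ and $\delta$ are $s$-sparse and $B$ has $s$ nonzero rows. Divide the first part into three blocks of size proportional to $n$. Compute $\wh\varphi_y$ and $\wh\varphi_d$ by Lasso on the first block. On the second, take $\wh\pi$ proportional to the average of $Z_i(d_i-X_i^\top\wh\varphi_d)$. This average has norm $O_p(1)$, and its inner product with $\Sigma_W\pi$ is $\|\Sigma_W\pi\|^2+o_p(1)$. Hence $\rho_n$ is positive and $1/\rho_n=O_p(1)$. Since $B\wh\pi$ is $s$-sparse, a Lasso of $Z_i^\top\wh\pi$ on $X_i$ in the third block gives $\Delta_n=o_p(\sqrt n)$, and Theorem \ref{thm:length} applies.
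\end{remark}

\section{Inference}\label{sec:inf}

By Theorem \ref{thm:valid}, $[\wh\alpha_L,\wh\alpha_U]$ is an equal-tailed interval of level $1-2\nu$. By Theorem \ref{thm:price}, each endpoint is optimal. Table \ref{tab} evaluates the resulting length factor.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$p/n$ & $\kappa=1.5$ & $\kappa=2$ & $\kappa=4$ & $\kappa=\infty$ & Least squares\\
\hline
0.5 & 1.20 & 1.22 & 1.22 & 1.22 & 1.41\\
0.9 & 1.37 & 1.52 & 1.92 & 2.35 & 3.16\\
1.4 & 1.57 & 1.82 & 2.77 & $\infty$ & undefined\\
5 & 2.55 & 3.24 & 6.04 & $\infty$ & undefined\\
\hline
\end{tabular}
\caption{Optimal length relative to the oracle, $V(p/n,\kappa)^{1/2}$}
\label{tab}
\end{table}

Little can be gained by giving up equal tails. The next bound uses the identity of Pratt (1961).

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:price}(i), let $\mC$ be any confidence set with uniform asymptotic coverage at least $1-\nu$ over every $\mG_n(C)$. Its Lebesgue measure satisfies
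\[
\liminf_{n\to\infty}\ \sup_{\ell I\preceq\Sigma\preceq LI}\frac{\E_\Sigma|\mC|}{\sigma_n\sqrt{V_n}}\ge2\{q\Phi(q)+\Phi'(q)\}.
\]
\end{corollary}

At $95\%$ coverage the right side is $3.33$, against $3.92$ for equal tails. The ordinary interval for a normal mean has the same gap.

At dense models our interval is valid, but it need not shrink. One can switch there to a method designed for dense models, without adjusting the level. Let
\[
S(a)=\frac{\max\{\bar z^\top G\bar z,\ \bar u^\top G\bar u\}}{b_n\sqrt n}.
\]
Given other confidence sets $\mF_\pm$, define
\[
\mC_\pm^*=\{a\in\mC_\pm:S(a)\le c_n^{-3/2}\}\cup\{a\in\mF_\pm:S(a)>c_n^{-3/2}\}.
\]

\begin{theorem}\label{thm:switch}
Let Assumptions \ref{as:err} and \ref{as:des} hold. Suppose that $\mF_\pm$ covers $\alpha$ with probability at least $1-\nu-o_p(1)$ conditionally on the first step, and also on $X$ if $\eta=0$. Then $\liminf_nP(\alpha\in\mC_\pm^*)\ge1-\nu$. Moreover, with probability tending to one:
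\begin{itemize}
\item[(i)] $\mC_\pm^*=\mC_\pm$ under the conditions of Theorem \ref{thm:length}(ii);
\item[(ii)] $\mC_\pm^*=\mF_\pm$ if $\|f_z\|^2/n$ is bounded away from zero in probability.
\end{itemize}
\end{theorem}

This pretest does not distort coverage because, whenever the switch can occur, $\mC_\pm$ already covers with probability tending to one. When $p<n$, least squares is the natural choice for $\mF_\pm$. When $p>n$, the estimator of Lu (2026) can be applied to the regressions of $y_i$ and $d_i$ on $(Z_i^\top\wh\pi,X_i)$, under the conditions of that paper.

\section{Conclusion}\label{sec:concl}

Inference that is valid with or without sparsity can have root-$n$ length at sparse models whenever the number of controls is proportional to the sample size. Its exact cost is $V(\tau,\kappa)$, and a jackknife ridge correction to DML attains it.

The results have three limits. They are asymptotic. The constant is sharp for the worst covariance with spectrum in $[\ell,L]$, and we have not found the best constant for each individual spectrum. Finally, when $p\ge n$ the researcher has to supply the lower eigenvalue bound $\ell$.

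\appendix
\section{Appendix}

The constant $C$ may change from line to line, except in the names of the classes. We often use the identity $c_n^2=b_n/\sqrt n$.

\subsection{Proof of Theorem \ref{thm:valid}}

\begin{proof}
We treat $\mC_+$; changing the sign of $\wt z$ gives $\mC_-$. Condition on the first step and on $X$. By Lemma \ref{lem:G} below, it suffices to consider deterministic sequences for which
\begin{equation}\label{eq:good}
\|G\|\le Kb_n,\qquad b_n^2\le K\wh V_n
\end{equation}
for some constant $K$, and for which \eqref{eq:dom} holds on the span of $f_z$ and $f_u$.

The statistics do not depend on the scales of $\wt z$ and $\wt u$. We may therefore write $\wt z=f_z+e_z$ and $\wt u=f_u+e_u$, where the entries of each noise vector have average variance one. By Assumption \ref{as:err}, this rescales $f_z$ and $f_u$ by factors bounded above and below.

Write $\bar z=k_z\wt z$ and $\bar u=k_u\wt u$ at $a=\alpha$. Chebyshev's inequality gives $k_j^2=(1+o_p(1))\,n/(n+\|f_j\|^2)$ for $j=z,u$. Let $f_\pm=(k_zf_z\pm k_uf_u)/\sqrt2$ and $F=\|f_z\|^2+\|f_u\|^2$. Then
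\[
D:=\|f_+\|^2+\|f_-\|^2=k_z^2\|f_z\|^2+k_u^2\|f_u\|^2\ge\left(\tfrac12-o_p(1)\right)\min\{F,n\}.
\]

Expand $2\sqrt n\,T_+(\alpha)=\|x_+\|^2-\|x_-\|^2-x_+^\top Gx_+$ into three parts.
\begin{itemize}
\item By \eqref{eq:dom}, the terms quadratic in $(f_z,f_u)$ sum to
$\|f_+\|^2-\|f_-\|^2-f_+^\top Gf_+\le-c_nD/2$.
\item The mixed terms are $O_p(b_n\sqrt D)$, since $f_j^\top e_k$ and $f_j^\top Ge_k$ have mean zero and standard deviation at most $Cb_n\|f_j\|$.
\item Denote the terms quadratic in $(e_z,e_u)$ by $2\sqrt n\,\wt N$. Since $\E[e_{z,i}e_{u,i}]=0$ and $G$ has zero diagonal, $e_z^\top e_u=O_p(\sqrt n)$ and $e_j^\top Ge_k=O_p(b_n\sqrt n)$. Thus $\wt N=O_p(b_n)$.
\end{itemize}
Combining the three parts and completing the square,
\begin{equation}\label{eq:drift}
\frac{T_+(\alpha)}{b_n}\le\frac{\wt N}{b_n}-\frac D{4nc_n}+O_p\Bigl(\sqrt{D/n}\Bigr)
\le\frac{\wt N}{b_n}-\frac D{8nc_n}+O_p(c_n).
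\end{equation}
After passing to a subsequence, one of two cases holds.

\emph{Case A: $F/(nc_n)\to\infty$.} Then $D/(nc_n)\to\infty$ in probability. By \eqref{eq:drift}, $T_+(\alpha)<0$ with probability tending to one, and so $P(\alpha\in\mC_+)\to1$.

\emph{Case B: $F=O(nc_n)$.} Then $F=o(n)$, so $k_z,k_u\to1$ in probability. In the notation of Lemma \ref{lem:clt}, $\wt N=N_++o_p(b_n)$, and \eqref{eq:drift} gives $T_+(\alpha)\le N_++o_p(b_n)$. That lemma also gives $\wh\omega_+(\alpha)\ge\omega_+(1-o_p(1))$ and $N_+/\omega_+\to N(0,1)$, with $\omega_+$ of order $b_n$. Hence $\limsup_nP(\alpha\notin\mC_+)\le\nu$.
\end{proof}

We now prove the two auxiliary results. The resolvent calculations in the first are of a standard kind (see, e.g., Bai and Zhou (2008)).

\begin{lemma}\label{lem:G}
Under Assumption \ref{as:des}, $\|G\|=O_p(b_n)$ and $b_n^2=O_p(\wh V_n)$. Let $\mathcal B\subset\mathbb R^p$ be a nonrandom subspace of dimension at most two. With probability tending to one,
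\begin{equation}\label{eq:dom}
(1+c_n/2)\|f\|^2\le f^\top Gf\le C\|f\|^2\qquad\text{for all }f\in X\mathcal B .
\end{equation}
\end{lemma}

\begin{proof}
For finite $\eta$, let $M=I-A$, so that $H=I-\operatorname{diag}(M)^{-1}M$. Then $\|H\|\le1+\max_iM_{ii}^{-1}$. In cases (a) and (b), $b_n$ is bounded and $\wh V_n\ge1$.

\emph{Case (a).} The leverage condition bounds $\|H\|$. Since $MX=0$, we have $f^\top Gf=(1+c_n)\|f\|^2$.

\emph{Case (b).} The variance condition implies $\E(X_i^\top\beta)^4\le C\|\beta\|^4$. Put $\wh\Sigma=X^\top X/n$ and
\[
R=(\wh\Sigma+\eta I)^{-1},\qquad R_i=(\wh\Sigma-X_iX_i^\top/n+\eta I)^{-1},\qquad t_i=X_i^\top R_iX_i/n .
\]
The Sherman--Morrison formula gives
\[
M_{ii}=\frac1{1+t_i},\qquad RX_i=M_{ii}R_iX_i,\qquad R_i-R=\frac{M_{ii}}nR_iX_iX_i^\top R_i .
\]
In particular $|\tr\{\Sigma(R_i-R)\}|\le\|\Sigma\|/\eta$. By the Efron--Stein inequality, $\tr(\Sigma R)/n$ has variance $O(1/n)$. Call its mean $\bar t$ and put $m=1/(1+\bar t)$, which is bounded away from zero. Given $R_i$, the variable $t_i$ has mean $\tr(\Sigma R_i)/n$ and variance at most $C\|R_i\|_F^2/n^2\le C/n$. Therefore
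\begin{equation}\label{eq:lev}
\E(M_{ii}-m)^2\le\E(t_i-\bar t)^2\le C/n .
\end{equation}
It follows that $\wh m=m+O_p(n^{-1/2})$ and $\max_it_i=O_p(1)$. Hence $\|G\|=O_p(1)$.

Let $\bar R=(m\Sigma+\eta I)^{-1}$ and let $\beta$ be a unit vector. From $\bar R-R=R(\wh\Sigma-m\Sigma)\bar R$,
\begin{align}
\E[\beta^\top(\bar R-R)\beta]
&=\E[(M_{11}-m)(\beta^\top R_1X_1)(X_1^\top\bar R\beta)]+m\E[\beta^\top(R_1-R)\Sigma\bar R\beta]\notag\\
&=O(n^{-1/2}),\label{eq:res}
\end{align}
by \eqref{eq:lev} and the fourth moment bound. Also $\E\{\beta^\top(R_i-R)\beta\}^2\le C/n^2$, so Efron--Stein gives $\beta^\top R\beta=\beta^\top\bar R\beta+O_p(n^{-1/2})$.

Take $f=X\beta$. Since $MX=\eta XR$,
\[
\frac{f^\top Hf}n=\beta^\top\wh\Sigma\beta-\frac\eta n\sum_i(1+t_i)(X_i^\top\beta)(X_i^\top R\beta).
\]
Replacing $1+t_i$ by $1/m$ causes an error $O_p(n^{-1/2})$, by \eqref{eq:lev} and $|X_i^\top R\beta|\le|X_i^\top R_i\beta|$. Now $\wh\Sigma R=I-\eta R$ and $I-\eta\bar R=m\Sigma\bar R$. Thus
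\[
\frac{f^\top Hf}n=m\beta^\top\Sigma^2\bar R\beta+O_p(n^{-1/2}),\qquad
\frac{\|f\|^2}n=\beta^\top\Sigma\beta+O_p(n^{-1/2}).
\]
By polarization, both expansions hold uniformly over unit vectors in $\mathcal B$. Since $\Sigma\succeq\ell I$,
\[
\Sigma\preceq\left(1+\frac\eta{\ell m}\right)m\Sigma^2\bar R\preceq C\Sigma .
\]
As $n^{-1/2}=o(c_n)$, this proves \eqref{eq:dom}.

\emph{Case (c).} For a unit vector $w\in\mathbb R^n$, $\|X^\top w\|^2$ is a weighted chi-square variable with mean $\tr\Sigma$. Bernstein's inequality on a $1/4$-net of size $9^n$ gives the first of
\begin{equation}\label{eq:wide}
\|XX^\top-(\tr\Sigma)I\|=O_p(\sqrt{np}),\qquad
\frac1{n^2}\sum_{i\ne j}(X_i^\top X_j)^2=(1+o_p(1))\tr\Sigma^2 .
\end{equation}
The second is Chebyshev's inequality for a U-statistic, because $\E(X_1^\top X_2)^4\le9(\tr\Sigma^2)^2$. These give the two claims on $\|G\|$ and $\wh V_n$.

For a unit vector $\beta$, the kernel $(X_i^\top\beta)(X_j^\top\beta)X_i^\top X_j$ has mean $\beta^\top\Sigma^2\beta$ and second moment $O(p)$. Its projection on one observation has bounded variance. The corresponding U-statistic therefore has variance $O(1/n+p/n^2)=O(c_n^4)$, and
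\[
f^\top Gf/n=(1+c_n)\beta^\top\Sigma^2\beta/\ell+O_p(c_n^2).
\]
Since $\Sigma\preceq\Sigma^2/\ell\preceq C\Sigma$, we conclude as in case (b).
\end{proof}

\begin{lemma}\label{lem:clt}
Condition on the first step and on $X$, and suppose that Assumption \ref{as:err} and \eqref{eq:good} hold. Let $e_z,e_u$ be the standardized noise vectors above, and put
\[
e_\pm=\frac{e_z\pm e_u}{\sqrt2},\qquad
N_\pm=\frac{\pm e_z^\top e_u-e_\pm^\top Ge_\pm/2}{\sqrt n},\qquad \omega_\pm^2=\Var(N_\pm).
\]
Then $\omega_\pm/b_n$ is bounded above and below, and $N_\pm/\omega_\pm\to N(0,1)$. Further, let $r_k=n^{-1}\sum_i(|\bar z_i-e_{z,i}|^k+|\bar u_i-e_{u,i}|^k)$.
\begin{itemize}
\item[(i)] If $r_2=o_p(1)$, then $\wh\omega_\pm^2\ge\omega_\pm^2-o_p(b_n^2)$.
\item[(ii)] If $r_4=o_p(1)$ uniformly over a set of values of $a$, then $\wh\omega_\pm^2=\omega_\pm^2+o_p(b_n^2)$ uniformly over that set.
\end{itemize}
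\end{lemma}

\begin{proof}
Fix the sign and write $e=e_\pm$. The two parts of $N$ are uncorrelated because $G$ has zero diagonal. Thus
\[
\omega^2=\frac1n\sum_i\E[e_{z,i}^2e_{u,i}^2]+\frac1{2n}\sum_{i,j}G_{ij}^2\E[e_i^2]\E[e_j^2].
\]
By Assumption \ref{as:err}, each expectation is bounded above and below. So $\omega^2$ is of the order of $\wh V_n$, and hence of $b_n^2$.

The statistic $N/b_n$ is affine in each of the independent centered pairs $(e_{z,i}e_{u,i},e_i)$. Its two coefficients are independent of that pair and have $L^4$ norm $O(n^{-1/2})$, since $\sum_jG_{ij}^2\le K^2b_n^2$. Replace the pairs, one at a time, by normal pairs with the same covariance. By Taylor's theorem, the expectation of a test function with three bounded derivatives changes by $O(n^{-1/2})$ in total.

After the replacement, diagonalization puts $N/b_n$ in the form $\sum_j\{l_j\zeta_j+\lambda_j(\zeta_j^2-1)\}$. Here the $\zeta_j$ are independent standard normal variables, $\sum_j(l_j^2+2\lambda_j^2)=\omega^2/b_n^2$, and $\max_j|\lambda_j|=O(n^{-1/2})$. The logarithm of the characteristic function at $t$ is $-t^2\omega^2/(2b_n^2)+o(1)$. This proves asymptotic normality.

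Let $\Gamma_{ij}=G_{ij}^2/b_n^2$. This matrix has zero diagonal and bounded row sums, so its operator norm is bounded. If $U$ has independent entries with bounded second moments, then $U^\top\Gamma U/n$ has variance $O(1/n)$. Hence $\wh\omega^2$, computed from $(e_z,e_u)$ in place of $(\bar z,\bar u)$, equals $\omega^2+o_p(b_n^2)$. Part (ii) follows from the Cauchy--Schwarz inequality.

For (i), replace each squared data entry $x^2$ in $\wh\omega^2$ by $\min\{x^2,J\}$, which can only decrease it. This function is bounded and Lipschitz. So for fixed $J$, the truncated statistic changes by $o_p(b_n^2)$ when $(\bar z,\bar u)$ is replaced by $(e_z,e_u)$. The latter version is within $o_p(b_n^2)$ of its mean, which is at least $\omega^2-Cb_n^2/J$ by the moment bounds. Let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:length}}

\begin{proof}
Since $\rho_n\le C$, the hypothesis implies $\Delta_n=o_p(n)$. By \eqref{eq:split}, the Gram matrix of $(\wt u,\wt d)/\sqrt n$ is then $\Var(\epsilon_i,W_i^\top\pi+v_i)+o_p(1)$. The eigenvalues of this covariance matrix are bounded above and below.

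Put $t=\alpha-a$ and $\wh s(t)=\|\wt z\|\,\|\wt u+t\wt d\|/n$. With probability tending to one, and uniformly in $t$, the ratio $\wh s(t)/(1+|t|)$ is bounded above and below, and $x_\pm$ are combinations of $\wt z,\wt u,\wt d$ with bounded coefficients.

Expanding as in the proof of Theorem \ref{thm:valid}, every bilinear form in these three vectors with matrix $G$ is $O_p(b_n(\sqrt n+\Delta_n))$. Their average fourth powers are $O_p(1+\Delta_n^2/n)$, because $\sum_if_i^4\le\|f\|^4$. Moreover,
\[
\frac{\wt z^\top\wt u}{\sqrt n}=O_p\left(1+\frac{\Delta_n}{\sqrt n}\right),\qquad
\frac{\wt z^\top\wt d}{\sqrt n}=\sqrt n\rho_n+O_p\left(1+\frac{\Delta_n}{\sqrt n}\right).
\]
Consequently, uniformly over all real $a$,
\begin{equation}\label{eq:unif}
T_\pm(a)=\pm\frac{\sqrt n\rho_nt}{\wh s(t)}+O_p(\xi_n),\qquad
\wh\omega_\pm(a)=O_p(\xi_n),\qquad S(a)=O_p(\xi_n/b_n).
\end{equation}
The function $|t|/(1+|t|)$ is increasing in $|t|$, and $\xi_n/(\sqrt n\rho_n)=o_p(1)$. So for large $K$, with probability arbitrarily close to one, $\mC_+$ excludes every $a$ with $t\ge K\xi_n/(\sqrt n\rho_n)$ and contains every $a$ with $t\le-K\xi_n/(\sqrt n\rho_n)$. The reverse holds for $\mC_-$. This proves (i).

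For (ii), put $a=\alpha-hs_n$. By the preceding paragraph it suffices to consider $|h|\le Kb_n$, and there $t=o_p(1)$. Homoskedasticity gives $\omega_\pm^2=\wh V_n$. Since $\Delta_n=o_p(\sqrt n)$, all terms in $T_\pm$ that involve $f_z,f_u,f_d$ are $o_p(b_n)$, and $r_4=o_p(1)$. Hence, uniformly in this range,
\[
T_\pm(a)=N_\pm\pm h+o_p(b_n),\qquad \wh\omega_\pm(a)=\wh V_n^{1/2}+o_p(b_n).
\]
It follows that
\[
\frac{\alpha-\wh\alpha_L}{s_n}=q\wh V_n^{1/2}-N_++o_p(b_n),\qquad
\frac{\wh\alpha_U-\alpha}{s_n}=q\wh V_n^{1/2}-N_-+o_p(b_n).
\]
Lemma \ref{lem:clt} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}

\begin{proof}[Proof of part (i)]
Let $n$ denote the full sample size, which changes $\sigma_n^2V_n$ by a factor $1+o(1)$. Rescale the controls so that $L=1$. Put $\tau_n=\tau$ if $\tau<\infty$, and $\tau_n=p/n$ otherwise. Fix $\theta\in(0,\vartheta)$ and define
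\[
\eta=\frac{(\tau_n-\theta)(1-\theta)}\theta,\qquad
\mathcal E=\frac{\tau_n-\theta^2}{(1-\theta)^2},\qquad
\varsigma_\theta^2=\lim_{n\to\infty}\frac{V_n}{1+\mathcal E/2}.
\]
By \eqref{eq:V}, $\varsigma_\theta\to1$ as $\theta\uparrow\vartheta$. We construct dense models with treatment effect $a_n=\alpha-h\sigma_n\sqrt{V_n}$ that are hard to distinguish from the given ones.

\emph{Step 1: a conjugate prior on the covariance.} Draw $g\in\mathbb R^p$ from the density proportional to
\[
(1+\|g\|^2)^{-n/2}\exp(-n\eta\|g\|^2/2),
\]
and let $\Sigma_g=(I+gg^\top)^{-1}$. As a function of $g$, the likelihood of $X$ is proportional to $(1+\|g\|^2)^{n/2}\exp(-\|Xg\|^2/2)$. The posterior of $g$ is therefore $N(0,(X^\top X+n\eta I)^{-1})$, and
\begin{equation}\label{eq:post}
Xg\mid X\sim N(0,A),
\end{equation}
where $A$ is the ridge projection with penalty $\eta$.

Under the prior, $t=\log\|g\|^2$ has density proportional to
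\[
\exp\left[\frac p2\left\{t-\frac np\log(1+e^t)-\frac{n\eta}pe^t\right\}\right].
\]
The expression in braces is concave. It converges locally uniformly to a strictly concave function with maximum at $e^t=\theta/(1-\theta)$. Hence $\|g\|^2\to\theta/(1-\theta)<\kappa-1$ in probability. Thus $\kappa^{-1}I\preceq\Sigma_g\preceq I$ with prior probability tending to one.

\emph{Step 2: the spectrum of $A$.} Let $m_A$ and $v_A$ be the mean and variance of the $n$ eigenvalues of $A$. We claim that
\begin{equation}\label{eq:spec}
m_A=\theta+o_p(\mathcal E^{-1/2}),\qquad v_A=(1+o_p(1))\,\theta^2/\mathcal E .
\end{equation}

Suppose first that $\tau<\infty$. The matrix $XX^\top$ is a rank-one perturbation of its counterpart with $\Sigma=I$, so $m_A$ and $v_A$ have the same limits as in that case. Apply Lemma \ref{lem:frob} below with $\Sigma=I$. Then $\mu=\tau/\theta-1$, $\tau_1=\theta$ and $\tau_2=\theta^2/\tau$, which gives \eqref{eq:spec}.

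Now let $\tau=\infty$. Both $\tr\Sigma_g$ and $\tr\Sigma_g^2$ are $p+O(1)$. Given $g$, the diagonal entries of $XX^\top/n$ have mean $\tau_n+O(1/n)$ and variance $O(\tau_n/n)$. By \eqref{eq:wide}, the eigenvalues of this matrix lie within $O_p(\sqrt{\tau_n})$ of $\tau_n$, with mean $\tau_n+o_p(1)$ and variance $\tau_n(1+o_p(1))$. The map $x\mapsto x/(x+\eta)$ equals $\theta+O(1/\tau_n)$ at $\tau_n$. On the range of the eigenvalues its derivative is $(1+o_p(1))\theta(1-\theta)/\tau_n$. This again gives \eqref{eq:spec}.

\emph{Step 3: the dense models.} Subtract from $(Z_i,d_i,y_i)$ their regression functions on $X_i$ under the given model, and call the result $(W_i^\circ,d_i^\circ,y_i^\circ)$. This is a fixed invertible transformation of the data. Under $P_\Sigma$, the result is independent of $X_i$ and its law does not depend on $\Sigma$.

Let $z_i^\circ$ and $u_i^\circ$ be $\pi^\top W_i^\circ$ and $y_i^\circ-a_nd_i^\circ$, divided by their standard deviations under $P_\Sigma$. Their correlation is
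\[
r=h\sqrt{V_n/n}\,(1+o(1))\to0 .
\]
So $x_{\pm,i}^\circ=(z_i^\circ\pm u_i^\circ)/\sqrt2$ are independent, with variances $1\pm r$.

Under $P_\Sigma$, we can write $W_i^\circ$ as a multiple of $z_i^\circ$ plus a remainder that is independent of $(z_i^\circ,u_i^\circ,d_i^\circ)$. We can also write $d_i^\circ$ as a combination of $z_i^\circ$ and $u_i^\circ$ plus an independent remainder. The coefficients in both relations have bounded norm.

Define a model $Q_g$ by keeping these relations and the laws of the independent remainders, taking $X_i\sim N(0,\Sigma_g)$, and setting
\[
x_{+,i}^\circ=\sqrt{k'r}\,X_i^\top g+\sqrt{1+kr}\,\zeta_{+,i},\qquad
x_{-,i}^\circ=\sqrt{1+kr}\,\zeta_{-,i}.
\]
Here the $\zeta_{\pm,i}$ are standard normal and independent of everything else, and
\[
J=\frac1{1+\mathcal E},\qquad k=\frac{J-1}{J+1},\qquad k'=\frac{(1-k)(1-J)}\theta .
\]
The constants $k$ and $k'\ge0$ are bounded.

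Under $Q_g$, the variables $x_{+,i}^\circ$ and $x_{-,i}^\circ$ have the same variance given $X_i$. So $z_i^\circ$ and $u_i^\circ$ are conditionally uncorrelated, and hence so are $Z_i$ and $y_i-a_nd_i$. Therefore $Q_g$ is a Gaussian model of the form \eqref{eq:model} with treatment effect $a_n$. When $\|g\|^2\le\kappa-1$, the regression coefficients of $(Z_i,d_i,y_i)$ on $X_i$ and the residual covariance differ from those under $P_\Sigma$ by $o(1)$ in operator norm. Thus $Q_g\in\mG_n(2C)$ for large $n$.

\emph{Step 4: the likelihood ratio.} Let $\bar P$ and $\bar Q$ be the laws of the sample obtained by mixing $P_{\Sigma_g}$ and $Q_g$ over the prior. They give the same law to $X$ and to the remainders. By \eqref{eq:post}, given $X$, the vector $(x_+^\circ,x_-^\circ)$ is centered normal under both. Its covariance is
\[
\begin{pmatrix}(1+r)I&0\\0&(1-r)I\end{pmatrix}\text{ under }\bar P,\qquad
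\begin{pmatrix}(1+kr)I+k'rA&0\\0&(1+kr)I\end{pmatrix}\text{ under }\bar Q .
\]
These matrices commute. Write the ratios of their eigenvalues, second to first, as $1+\lambda_j$ for $j\le2n$. Then $\max_j|\lambda_j|=O(r)\to0$. By \eqref{eq:spec} and $1/\mathcal E=J/(1-J)$,
\begin{align*}
\frac1n\|k'A-(1-k)I\|_F^2
&=(1-k)^2\left[\left\{(1-J)\frac{m_A}\theta-1\right\}^2+(1-J)^2\frac{v_A}{\theta^2}\right]\\
&=(1-k)^2J\,(1+o_p(1)).
\end{align*}
Since $\{(1-k)^2J+(1+k)^2\}/2=2J/(1+J)=1/(1+\mathcal E/2)$, we obtain
\[
\frac12\sum_j\lambda_j^2=\frac{nr^2}{1+\mathcal E/2}(1+o_p(1))\overset{p}{\to}h^2\varsigma_\theta^2 .
\]
Under $\bar P$, with independent $\chi_1^2$ variables $\chi_j^2$ that are independent of $X$, Lyapunov's theorem gives
\[
\log\frac{d\bar Q}{d\bar P}=\frac12\sum_j\left\{\frac{\lambda_j\chi_j^2}{1+\lambda_j}-\log(1+\lambda_j)\right\}
\overset{d}{\to}N\left(-\tfrac12h^2\varsigma_\theta^2,\ h^2\varsigma_\theta^2\right).
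\]
By the Neyman--Pearson lemma and Le Cam's third lemma, for any events $F_n$,
\begin{equation}\label{eq:NP}
\liminf_n\bar Q(F_n)\ge1-\nu\quad\Longrightarrow\quad\liminf_n\bar P(F_n)\ge\Phi(q-|h|\varsigma_\theta).
\end{equation}

Honesty and Steps 1 and 3 give the premise for $F_n=\{\wt\alpha_L\le a_n\}$. Conditioning the prior on $\|g\|^2\le\kappa-1$ changes $\bar P$ by $o(1)$ in total variation. So the supremum in the theorem is at least $\bar P(F_n)-o(1)$. Finally, let $\theta\uparrow\vartheta$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Models in $\mG_n(C)$ satisfy Assumption \ref{as:err}, and they satisfy Assumption \ref{as:des}(b) or (c) when $\eta^*>0$. When $\eta^*=0$ we have $\tau<1$ and $A_{ii}\sim\mathrm{Beta}(p/2,(n-p)/2)$. Chi-square tail bounds then give $\max_i|A_{ii}-\tau|=o_p(1)$, so Assumption \ref{as:des}(a) holds. Honesty follows from Theorem \ref{thm:valid}.

We use the following standard fact (Bickel et al.\ (2009), with the design condition verified by Raskutti et al.\ (2010)). Consider a Gaussian regression with $n_0$ observations, at most $p'$ regressors whose covariance has eigenvalues bounded above and below, bounded error variance, and $O(s)$ nonzero coefficients. If $p'\to\infty$ and $s\log p'=o(n_0)$, the Lasso with penalty a large enough multiple of $\sqrt{\log p'/n_0}$ has squared Euclidean error $O_p(s\log p'/n_0)$.

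In $\mS_n(C)$, the three regressions of the Lasso first step are of this kind, with $p'=p+p_z$. Their coefficient vectors are $(\pi,\delta)$, $\delta+B\pi$ and $\gamma+\alpha(\delta+B\pi)$. Hence $\Delta_n=o_p(\sqrt n)$ and $\|\wh\pi-\pi/\|\pi\|\|=o_p(1)$. In particular $s_n/\sigma_n\to1$ in probability, and Theorem \ref{thm:length}(ii) applies. It remains to prove that $\wh V_n\le V_n(1+o_p(1))$.

If $\eta^*=0$, then $\sum_{j\ne i}A_{ij}^2=A_{ii}(1-A_{ii})$, so
\[
\frac{\|G\|_F^2}n\le\frac{(1+c_n)^2}n\sum_i\frac{A_{ii}}{1-A_{ii}}\overset{p}{\to}\frac\tau{1-\tau}.
\]
If $\eta^*=\infty$, then \eqref{eq:wide} gives $\|G\|_F^2/n\le(1+o_p(1))\kappa^2p/n$. Both bounds agree with \eqref{eq:V}.

Let $\eta=\eta^*\in(0,\infty)$, so that $\vartheta=1-\ell/L$. Pass to a subsequence along which the spectral distribution of $\Sigma$ converges, and use the notation of Lemma \ref{lem:frob}. Put $\mu^*=L(\tau/\vartheta-1)$, so that $\eta L=\mu^*\ell$. Since the eigenvalues are at most $L$,
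\[
\eta=\mu(1-\tau_1)\ge\mu\left(1-\frac{\tau L}{L+\mu}\right).
\]
The right side equals $\eta$ at $\mu=\mu^*$ and is strictly increasing beyond it. Hence $\eta<\mu\le\mu^*$. Also $\tau_2\le\tau_1L/(L+\mu)$, and $\tau_1=1-\eta/\mu$. The limit of $\|G\|_F^2/n$ is therefore at most
\[
\Psi(\mu)=\frac{L(\ell+\mu)^2(\mu-\eta)}{\ell^2(\mu^2+\eta L)}.
\]
On $(\eta,\mu^*]$ we have $\eta L\ge\mu\ell$, so
\[
(\log\Psi)'(\mu)=\frac2{\ell+\mu}+\frac1{\mu-\eta}-\frac{2\mu}{\mu^2+\eta L}>0 .
\]
Thus $\Psi(\mu)\le\Psi(\mu^*)=(\tau-\vartheta^2)/(1-\vartheta)^2=\tau\kappa^2-(\kappa-1)^2$, as required.
\end{proof}

The remaining lemma is a version of the usual formula for the variance of ridge regression (see, e.g., Dobriban and Wager (2018)).

\begin{lemma}\label{lem:frob}
Let Assumption \ref{as:des}(b) hold, let $p/n\to\tau\in(0,\infty)$, and let the spectral distribution of $\Sigma$ converge to $\Lambda$. Put $\tau_j=\tau\int\{t/(t+\mu)\}^j\,d\Lambda(t)$ for $j=1,2$, where $\mu>0$ is the unique solution of $\eta/\mu+\tau_1=1$. Then, in probability,
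\[
m_A\to\tau_1,\qquad v_A\to\frac{(1-\tau_1)^2\tau_2}{1-\tau_2},\qquad
\frac{\|G\|_F^2}n\to\left(1+\frac\mu\ell\right)^2\frac{\tau_2}{1-\tau_2}.
\]
\end{lemma}

\begin{proof}
We use the notation of the proof of Lemma \ref{lem:G}. Take expectations in $1-\wh m=\tr(I-\eta R)/n$ and apply \eqref{eq:res} to each coordinate vector. This gives $1-m=\tr(m\Sigma\bar R)/n+o(1)$. Every limit point of $\eta/m$ therefore solves the equation for $\mu$. Hence $\wh m\to\eta/\mu=1-\tau_1$, which is the first claim.

This holds for each fixed $\eta>0$. So the convex function $\eta\mapsto\wh m/\eta=n^{-1}\tr(XX^\top/n+\eta I)^{-1}$ converges to $1/\mu(\eta)$. From $\eta=\mu(1-\tau_1)$ we get $d\eta/d\mu=1-\tau_2>0$. The limit is thus differentiable, and by convexity the derivatives converge too. Therefore
\[
\frac{\tr M^2}n=-\eta^2\frac d{d\eta}\frac{\wh m}\eta\to\frac{(1-\tau_1)^2}{1-\tau_2}.
\]
Since $v_A=\tr(M^2)/n-\wh m^2$, the second claim follows.

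Let $A^\circ$ be $A$ with its diagonal set to zero. By \eqref{eq:lev}, $\|A^\circ\|_F^2/n=v_A+o_p(1)$ and
\[
\|H-A^\circ/m\|_F^2\le\sum_i(t_i-\bar t)^2=O_p(1).
\]
Substituting in \eqref{eq:G} gives the third claim.
\end{proof}

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:switch}}

\begin{proof}[Proof of Corollary \ref{cor}]
The implication \eqref{eq:NP} also holds for $h<0$, after exchanging the roles of $x_+^\circ$ and $x_-^\circ$. Apply it to $F_n=\{\alpha-h\sigma_n\sqrt{V_n}\in\mC\}$. The mixture $\bar P$, with its prior conditioned on $\|g\|^2\le\kappa-1$, does not depend on $h$. By Fubini's theorem and Fatou's lemma,
\[
\liminf_n\frac{\E_{\bar P}|\mC|}{\sigma_n\sqrt{V_n}}\ge\int_{-\infty}^\infty\Phi(q-|h|\varsigma_\theta)\,dh=\frac{2\{q\Phi(q)+\Phi'(q)\}}{\varsigma_\theta}.
\]
Let $\theta\uparrow\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
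Condition as in the statement, and use the notation of the proof of Theorem \ref{thm:valid}. If $\eta=0$, then $F$ is nonrandom. If $\eta>0$, then with probability tending to one $F$ is within constant factors of a nonrandom sequence, because $\|X\beta\|^2/(n\beta^\top\Sigma\beta)\to1$ for nonrandom $\beta\ne0$. Passing to a subsequence, we may thus assume that Case A or Case B holds with probability tending to one.

In Case A, $P(\alpha\notin\mC_\pm)\to0$. Hence $P(\alpha\notin\mC_\pm^*)\le P(\alpha\notin\mF_\pm)+o(1)$.

In Case B, the upper bound in \eqref{eq:dom} gives $S(\alpha)=O_p(1+F/(b_n\sqrt n))=O_p(1/c_n)$. The switch therefore occurs at $\alpha$ with vanishing probability, and Theorem \ref{thm:valid} applies. This proves coverage.

Claim (i) follows from \eqref{eq:unif}, which gives $\sup_aS(a)=O_p(1)$. For claim (ii), \eqref{eq:dom} gives $\bar z^\top G\bar z\ge k_z^2\|f_z\|^2-O_p(b_n\sqrt n)$, and the first term is of order $n$. So $\inf_aS(a)$ is at least of order $\sqrt n/b_n=c_n^{-2}$, which exceeds the threshold.
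\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Armstrong, T. B., M. Koles\'ar, and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Bai, Z. and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica} 18.
\item Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80.
\item Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.
\item Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45.
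\item Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.
\item Chen, X., X. Feng, A. F. Galvao, and Y. Ge (2025). Treatment effects inference with high-dimensional instruments and control variables. arXiv preprint.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Chernozhukov, V., C. Hansen, and M. Spindler (2015). Post-selection and post-regularization inference in linear models with many controls and instruments. \emph{American Economic Review} 105.
\item Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics} 46.
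\item Dov\`i, M.-S., A. B. Kock, and S. Mavroeidis (2022). A ridge-regularised jackknifed Anderson--Rubin test. arXiv:2209.03259.
\item Hansen, C. and D. Kozbur (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. \emph{Journal of Econometrics} 182.
\item Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Koles\'ar, M., U. K. M\"uller, and S. T. Roelsgaard (2023). The fragility of sparsity. arXiv:2311.02299.
\item Li, C. and U. K. M\"uller (2021). Linear regression with many controls of limited explanatory power. \emph{Quantitative Economics} 12.
\item Liu, L., R. Mukherjee, and J. M. Robins (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statistical Science} 35.
\item Liu, X., S. Zheng, and X. Feng (2020). Estimation of error variance via ridge regression. \emph{Biometrika} 107.
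\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Nickl, R. and S. van de Geer (2013). Confidence sets in sparse regression. \emph{Annals of Statistics} 41.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56.
\item Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research} 11.
\item Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. \emph{Annals of Statistics} 34.
\item Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\item Zhang, L. and L. Janson (2020). Floodgate: Inference for model-free variable importance. arXiv:2007.01283.
\end{list}

\end{document}
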